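# The minimal depth of logistic chains: Sharp bounds with an application to the ANN-GARCH model

Claude

*Autonomous unpublished manuscript*

**Abstract** The ANN-GARCH model of Dufays and Nongni (2018) drives its parameters by chains of logistic nodes, with one node per hidden layer. We determine, up to constant factors, how many layers such a chain needs. Fix at least four input points and let $V$ be the closure of the set of value vectors that increasing chains produce there. On compact sets of strictly increasing, non-affine vectors, the least number of layers that reproduces a vector is of the order of the reciprocal of its distance to the complement of $V$. Every such vector on the boundary of $V$ is therefore approximated by $\ell$ layers at the exact rate $1/\ell$. No chain is harder: whatever its depth and weights, a chain with unit range is within $C/\ell$ of an $\ell$-layer chain on the whole real line. For Gaussian ANN-GARCH models with bounded network outputs and an ARCH coefficient bounded away from 0 and 1, capping the depth at $\ell$ costs $O(T/\ell^2)$ in expected log-likelihood over $T$ observations. This order is attained with one exogenous i.i.d. input whose density is bounded below on an interval.

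JEL classification: C22, C45, C52, C58

Keywords: GARCH, Neural network, Minimality, Depth, Conformal mapping

## 1 Introduction

Logistic functions are a standard device for letting the parameters of a volatility model move with economic conditions. Smooth transition models such as that of Medeiros and Veiga (2009) place several of them side by side. Dufays and Nongni (2018), hereafter DN, stack them instead. In both architectures of their artificial neural network GARCH (ANN-GARCH) model, a signal passes through a single logistic node in each hidden layer. We call such a network a *chain*. Theorem 3 of DN states that the model is minimal and identifiable with up to three hidden layers, and the number of layers is then chosen by marginal likelihood. This paper asks how far one can go in that direction: which parameter dynamics require many layers, and how much is lost by using fewer?

Existing results give qualitative answers. Building on Fefferman (1994), Vlačić and Bölcskei (2021) identify tanh networks of any architecture from their input-output map, which removes the restriction to three layers as far as that map is concerned. Their theorem presumes that the map is known exactly and everywhere. It does not say how close a shallower network can come, or how many layers finitely many values require. It is also known that chains, being monotone, are not universal approximators (see, e.g., Shin et al. (2025)).

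We give quantitative answers with matching lower and upper bounds. First, on a fixed finite set of inputs, the minimal depth of a vector of values is comparable to the reciprocal of its distance to the unattainable vectors. This holds uniformly on compact sets of strictly increasing, non-affine vectors, so the lower bound applies to every such target. Second, every chain of any depth can be replaced by an $\ell$-layer chain with a uniform error of at most $C/\ell$ times its range, where $C$ is an absolute constant. The first result shows that this rate cannot be improved. Third, under the assumptions of Section 4, a depth of order $\sqrt T$ is sufficient, and in the worst case necessary, to keep the loss in expected log-likelihood bounded.

The proofs use conformal mapping and borrow several ideas. The link between compositions of interval maps and univalent maps of the half-plane goes back to Loewner (see Loewner (1964)), and the qualitative content of our Theorem 1 is in the spirit of that work. Inverse branches that preserve the half-plane, and cross-ratio inequalities, are standard in interval dynamics (de Melo and van Strien, 1993; Kozlovski and Sands, 2009). Our lower bound is a boundary variation of the classical Hadamard–Julia type. The identity behind Lemma 2 is the commutation device of Lawler et al. (2003).

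The closest constructions are Koebe's osculation method, which converges at rate $1/n$ (see Henrici (1986)), and the zipper algorithm analysed by Marshall and Rohde (2007). Both compose elementary conformal maps, but they may apply a Möbius map at no cost between two steps. A chain has only affine maps for free, so each elementary deformation must rest on the previous one. Our construction respects this constraint and requires no boundary regularity.

Section 2 defines the model and states the approximation theorem. Section 3 determines the minimal depth, Section 4 turns to the likelihood, and Section 5 concludes. The proofs of the theorems are gathered in the Appendix.

## 2 Model definition and approximation result

### 2.1 Model specification

Given inputs $\boldsymbol x_t\in\mathbb R^d$, the ANN-GARCH(1,1) model can be written as

$$y_t=\sigma_t\eta_t,\qquad \sigma_t^2=a(\boldsymbol x_t)+\beta(\boldsymbol x_t)\sigma_{t-1}^2+\alpha y_{t-1}^2, \tag{1}$$

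with $a=(1-\alpha)(1-\tilde\beta)\bar\omega$ and $\beta=(1-\alpha)\tilde\beta$. Let $f(x)=(1+e^{-x})^{-1}$. The time-varying parameters are $\bar\omega=-\ln f(o_1)$ and $\tilde\beta=f(o_2)$, where $o_1(\boldsymbol x)$ and $o_2(\boldsymbol x)$ are the network outputs. (DN print $\ln f$ but require $\bar\omega>0$, so we insert the minus sign.)

### 2.2 ANN structure

A *chain with $\ell$ layers* is a function

$$g=\gamma_0+\gamma H_\ell,\qquad H_0(x)=x,\qquad H_k=f(\omega_kH_{k-1}+b_k),$$

with arbitrary real parameters. We write $\mathcal N_\ell$ for the set of chains with between 1 and $\ell$ layers. Since $f(-x)=1-f(x)$, a strictly increasing chain can be written with $\gamma>0$ and all $\omega_k>0$. We simply call such a chain *increasing*. The number of layers adds under composition.

In the multiple factor structure, $o_k(\boldsymbol x)=\gamma_{k0}+\sum_{i=1}^d\gamma_{ki}H^{(i)}_\ell(x_i)$, with one chain per input. In the one factor structure, $o_k(\boldsymbol x)=\gamma_{k0}+\gamma_kH_\ell(\boldsymbol\omega'\boldsymbol x)$. The two structures coincide when $d=1$.

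### 2.3 Approximation with a given number of layers

For an open interval $J$, let $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$.

**Definition 1.** An increasing homeomorphism $g$ from an open interval $I$ onto a bounded open interval $J$ is *conformal* if $g^{-1}$ extends to an injective holomorphic function on $\mathbb C_J$. If $I\ne\mathbb R$, we extend $g$ continuously to $\mathbb R$ by constants.

**Theorem 1.** *Every increasing chain, restricted to any open interval, is conformal. Moreover, there is an absolute constant $C$ such that, for every conformal $g:I\to J$ and every $\ell\ge1$, some increasing chain $N\in\mathcal N_\ell$ satisfies*

$$\sup_{x\in\mathbb R}|g(x)-N(x)|\le \frac{C|J|}{\ell}.$$

*Proof.* See Appendix A. □

When $g$ is itself a chain, the bound involves neither its depth nor its weights.

## 3 Minimality of the model

Fix inputs $x_1<\dots<x_m$ with $m\ge4$, and write $g(x)=(g(x_1),\dots,g(x_m))$. Distances in $\mathbb R^m$ are taken in the maximum norm. Let $V$ be the closure of $\{g(x): g\text{ an increasing chain}\}$. Let $\mathcal U$ be the open set of strictly increasing vectors that are not affine functions of $(x_1,\dots,x_m)$.

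**Definition 2.** The *minimal depth* $\ell(u)$ of $u\in\mathcal U$ is the least $\ell$ such that $g(x)=u$ for some $g\in\mathcal N_\ell$. It is infinite if there is no such chain. The *margin* of $u$ is $\Delta(u)=\operatorname{dist}(u,\mathbb R^m\setminus V)$.

**Theorem 2.** *For every compact set $Y\subset\mathcal U$ there are constants $c,C>0$, depending only on $Y$ and the inputs, such that*

$$\frac{c}{\Delta(u)}\le \ell(u)\le\frac{C}{\Delta(u)}\qquad\text{for all }u\in Y,$$

*with the convention $1/0=\infty$.*

*Proof.* See Appendix A. □

Within $\mathcal U$, chains thus reach exactly the interior of $V$. Within $Y$, chains with $\ell$ layers fill $V$ up to a shell whose thickness is of order $1/\ell$. Affine vectors have to be excluded, since they lie on $\partial V$ (see (2) below) and yet are limits of one-layer chains.

**Corollary 1.** *For $u$ in a compact subset of $\mathcal U\cap\partial V$ and all $\ell\ge1$,*

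$$\frac c\ell\le\inf_{g\in\mathcal N_\ell}\|g(x)-u\|\le\frac C\ell,$$

*where $c,C>0$ depend only on the subset and the inputs.*

*Proof.* Let $Y\subset\mathcal U$ be a compact neighbourhood of the subset. If $g(x)\notin Y$, the error is bounded below by a constant. Otherwise Theorem 2 gives $\|g(x)-u\|\ge\Delta(g(x))\ge c/\ell$. For the upper bound, approximate $u$ by the values of an increasing chain and apply Theorem 1 to that chain on $(x_1,x_m)$. □

Boundary points are easy to exhibit. The function $f$ has Schwarzian derivative $-1/2$. Increasing maps with negative Schwarzian derivative do not decrease the cross-ratio below (de Melo and van Strien, 1993). Hence every strictly increasing $u\in V$ satisfies

$$\frac{(u_3-u_2)(u_4-u_1)}{(u_2-u_1)(u_4-u_3)}\ \ge\ \frac{(x_3-x_2)(x_4-x_1)}{(x_2-x_1)(x_4-x_3)}. \tag{2}$$

An increasing Möbius function with no pole in $[x_1,x_m]$ is conformal on $(x_1,x_m)$, so its vector of values belongs to $V$ by Theorem 1. This vector gives equality in (2), and therefore lies on $\partial V$.

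We can now quantify minimality at every depth. For $L>\ell$, define

$$D(\ell,L)=\sup\Big\{\inf_{N\in\mathcal N_\ell}\sup_{[0,1]}|g-N|\ :\ g\in\mathcal N_L,\ |g(1)-g(0)|\le1\Big\}.$$

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for all $L>\ell\ge1$,*

$$c\Big(\frac1\ell-\frac1L\Big)\le D(\ell,L)\le\frac C\ell .$$

*Proof.* The upper bound is Theorem 1. Take a non-affine increasing Möbius function that rises by $1/2$ on $[0,1]$. It is at distance at least $c/\ell$ from $\mathcal N_\ell$ by Corollary 1, and at most $C/(A\ell)$ from $\mathcal N_{A\ell}$ by Theorem 1. Hence $D(\ell,A\ell)\ge c_0/\ell$ for a fixed large integer $A$.

Next, $D(\ell+j,L+j)\le D(\ell,L)$, because one may keep the first $j$ layers and approximate the rest on the image interval. Let $\delta>D(\ell,L)$. Starting from $\mathcal N_{A\ell}$, we can remove $L-\ell$ layers at a time and reach $\mathcal N_\ell$ in $s\le AL/(L-\ell)$ steps. Each step costs at most $\delta$ times the current oscillation on $[0,1]$, and multiplies that oscillation by at most $1+2\delta$. Therefore $(1+2\delta)^s-1\ge2c_0/\ell$, which gives $\delta\ge c/(s\ell)$. □

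## 4 Selection of the number of hidden layers

Fix $\Gamma>0$, $\alpha_0\in(0,1/2)$ and one of the two structures. Let $\mathcal M_\ell$ be the set of models (1) with at most $\ell$ hidden layers, $\alpha\in[\alpha_0,1-\alpha_0]$ and $\sup_{\boldsymbol x}|o_k(\boldsymbol x)|\le\Gamma$ for $k=1,2$. The weights are otherwise unrestricted. Set $\mathcal M_\infty=\bigcup_\ell\mathcal M_\ell$.

**Assumption 1.** *The initial values are $y_0=0$ and $\sigma_0^2=1$. The innovation $\eta_t$ is standard normal and independent of $\boldsymbol x_t$ and of all earlier inputs and returns. The conditional law of $\boldsymbol x_t$ given the earlier inputs and returns does not depend on the model.*

This covers lagged returns and empirical variances, which DN use as inputs. The next assumption is needed only for the lower bound.

**Assumption 2.** *We have $d=1$. The inputs are i.i.d., independent of the innovations, and have a density that is bounded away from zero on some interval.*

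Let $K_T(\theta,\theta')$ be the Kullback–Leibler divergence between the laws of $(\boldsymbol x_t,y_t)_{t\le T}$ under $\theta$ and $\theta'$. It is the expected log-likelihood lost by using $\theta'$ when $\theta$ is true.

**Theorem 3.**

*(i) Under Assumption 1, there is $C=C(\Gamma,\alpha_0)$ such that, for all $\ell$ and $T$,*

$$\sup_{\theta\in\mathcal M_\infty}\ \inf_{\theta'\in\mathcal M_\ell}K_T(\theta,\theta')\le \frac{CT}{\ell^2}.$$

*(ii) Under Assumptions 1 and 2, there are $c>0$ and an integer $A$ such that, for every $\ell$, some $\theta\in\mathcal M_{A\ell}$ satisfies*

$$\inf_{\theta'\in\mathcal M_\ell}K_T(\theta,\theta')\ge\frac{cT}{\ell^2}\qquad\text{for all }T\ge3.$$

*Proof.* See Appendix A. □

**Corollary 3.** *Under Assumption 1, suppose that a selection rule chooses more than $\ell$ layers with probability at most $p$ under every model in $\mathcal M_\ell$. Then it does so with probability at most $p+C\sqrt T/\ell$ under every model in $\mathcal M_\infty$.*

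*Proof.* Combine Theorem 3(i) with Pinsker's inequality. □

The corollary applies in particular to selection by marginal likelihood, whatever the prior.

## 5 Conclusion

On a fixed finite set of inputs, and away from degenerate vectors, the minimal depth of a logistic chain is determined up to constants by the distance of its values to the unattainable set. In the uniform norm, $\ell$ layers reproduce any deeper chain with a relative error of order $1/\ell$, and this order is optimal. Under the assumptions of Section 4, layers beyond order $\sqrt T$ cannot be detected, whereas a cap of smaller order can make the loss in expected log-likelihood diverge.

The constants have not been optimized, so the results give no numerical guidance for very small depths. The two bounds of Corollary 2 match when $L\ge2\ell$. For the removal of a single layer we obtain only $c/\ell^2\le D(\ell,\ell+1)\le C/\ell$, and the exact order is left open.

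## References

de Melo, W. and van Strien, S. (1993). *One-Dimensional Dynamics*. Springer.

Dufays, A. and Nongni, M. (2018). Modelling time-varying parameters using artificial neural networks: A GARCH illustration. Working paper, Université Laval.

Duren, P. L. (1983). *Univalent Functions*. Springer.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555.

Henrici, P. (1986). *Applied and Computational Complex Analysis*, volume 3. Wiley.

Kozlovski, O. and Sands, D. (2009). Higher order Schwarzian derivatives in interval dynamics. *Fundamenta Mathematicae*, 206. arXiv:0812.2646.

Lawler, G. F. (2005). *Conformally Invariant Processes in the Plane*. American Mathematical Society.

Lawler, G. F., Schramm, O., and Werner, W. (2003). Conformal restriction: the chordal case. *Journal of the American Mathematical Society*, 16:917–955.

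Loewner, C. (1964). On semigroups in analysis and geometry. *Bulletin of the American Mathematical Society*, 70:1–15.

Marshall, D. E. and Rohde, S. (2007). Convergence of a variant of the zipper algorithm for conformal mapping. *SIAM Journal on Numerical Analysis*, 45. arXiv:math/0605532.

Medeiros, M. C. and Veiga, A. (2009). Modeling multiple regimes in financial volatility with a flexible coefficient GARCH(1,1) model. *Econometric Theory*, 25:117–161.

Shin, J., Kim, N., Hwang, G., and Park, S. (2025). Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371.

Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376. arXiv:2006.11727.

## A Proofs

We write $\mathbb H$ for the upper half-plane, and *univalent* means injective and holomorphic. The values of $c$ and $C$ may change from line to line.

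### A.1 Preliminaries

We use two groups of classical facts.

**(F1)** Let $\varphi(\zeta)=\zeta+\sum_{k\ge2}c_k\zeta^k$ be univalent on the unit disc with real coefficients. Then its image contains the disc of radius $1/4$ about 0, $|\varphi(\zeta)|\ge|\zeta|/(1+|\zeta|)^2$, and $|c_k|\le k$ (Duren, 1983, Chapter 2).

**(F2)** A *hull* is a bounded, relatively closed set $K\subset\mathbb H$ such that $\mathbb H\setminus K$ is simply connected. There is a unique conformal map $\Psi_K$ of $\mathbb H\setminus K$ onto $\mathbb H$ with $\Psi_K(z)=z+O(1/z)$. If $K\subset K'$, then $x\le\Psi_K(x)\le\Psi_{K'}(x)$ for real $x$ to the right of $\overline{K'}\cap\mathbb R$, and the reverse inequalities hold to the left. For a vertical segment of height $s$ at $\lambda$, the map is $\lambda+\sqrt{(z-\lambda)^2+s^2}$. For a half-disc of radius $s$ at $\lambda$, it is $z+s^2/(z-\lambda)$ (Lawler, 2005, Section 3.4).

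**Lemma 1.** *Let $g$ be an increasing chain with at most $\ell$ layers and range $J$. Then $g$ is conformal. Moreover, there is a set $E$ of at most $2\ell$ real numbers with the following property. Let $W$ be the union of $\mathbb H$ and finitely many disjoint open discs that have real centres and miss $E\cup J$. Then $g^{-1}$ continues from $\mathbb H$ to a univalent map of $W$ into $\mathbb H$.*

*Proof.* The function $\Lambda(u)=f^{-1}(u)=\ln(u/(1-u))$ is univalent on $\mathbb C_{(0,1)}$ and preserves each half-plane. Let $F_0$ be the inverse of the affine output map, and let $J_0=\mathbb R$. Undoing one layer at a time gives maps $F_k=A_k\circ\Lambda\circ F_{k-1}$, with $A_k$ increasing and affine. They are univalent on $\mathbb C_{J_k}$, where $J_k=F_{k-1}^{-1}((0,1))\subset J_{k-1}$. The last one is $g^{-1}$, so $g$ is conformal.

Let $E$ be the set of endpoints of the intervals $J_k$, $k\ge1$. Consider one of the discs, and let $k$ be the first index such that its diameter is not contained in $J_k$. The diameter then misses $J_k$, so $F_{k-1}$ maps the disc into $\mathbb C_{(-\infty,0)}$ or $\mathbb C_{(1,\infty)}$. On either set, $\Lambda$ continues from $\mathbb H$ with $0<\operatorname{Im}\Lambda<2\pi$. Thus $F_k$ continues to the disc and maps it into $\mathbb H$, and so do all later maps. Since $f\circ\Lambda$ is the identity for every branch, each $F_k$ inherits injectivity on $W$ from $F_{k-1}$. □

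Restrictions of conformal functions are conformal, so this proves the first sentence of Theorem 1.

**Slit maps.** Let $\mathcal S[a,b]$ be the class of univalent maps $F$ on $\mathbb C\setminus[a,b]$ with $F(\bar z)=\overline{F(z)}$ and $F(z)=z+O(1/z)$. Such a map preserves $\mathbb H$. Nevanlinna's representation gives $F(z)=z-\int(z-s)^{-1}d\mu(s)$ for a nonnegative measure $\mu$ on $[a,b]$. Injectivity gives $F(a-)\le F(b+)$. It follows that, for real $x\notin[a,b]$,

$$F'(x)\ge1,\qquad a\le F(a-)\le F(b+)\le b,\qquad |F(x)-x|\le b-a. \tag{3}$$

**Necklaces.** A *necklace of length $k$ from $q$ to $q'$* is a map

$$S(v)=q'-\frac{1}{N\big(-1/(v-q)\big)},\qquad v\in\mathbb R\setminus\{q\},$$

where $N\in\mathcal N_k$ is increasing and $N(0)=0$. The following properties are immediate.

- $S$ increases on each side of $q$, and $S(v)-q'$ has the sign of $v-q$.
- A necklace from $q$ to $q'$ followed by one from $q'$ to $q''$ is a necklace, and the lengths add.
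- Adding a constant to $S$, or conjugating $S$ by an invertible real affine map, gives a necklace of the same length.

The *bead* with base $p$ and size $r>0$ is

$$B_{p,r}(v)=p+r\coth\frac r{v-p}=v+\frac{r^2}{3(v-p)}+O\Big(\frac{r^4}{|v-p|^3}\Big), \tag{4}$$

where the expansion holds for $|v-p|\ge r$. It is a necklace of length one from $p$ to any point $q'=p+r\tanh s$ of $(p-r,p+r)$. Indeed, the corresponding chain is

$$N(x)=\frac1{r\coth(rx)+r\tanh s}=\frac{\cosh^2s}{r}\big(\tanh(rx+s)-\tanh s\big),$$

and $\tanh z=2f(2z)-1$.

Let $D$ be the closed disc of radius $r/\pi$ that lies above the real axis and touches it at $p$. The substitution $x=-1/(v-p)$ takes $\mathbb H\setminus D$ to the strip $0<\operatorname{Im}x<\pi/(2r)$. Hence $B_{p,r}$ maps $\mathbb H\setminus D$ conformally onto $\mathbb H$. Note also that $B_{p,r}(p\pm)=p\pm r$.

### A.2 Proof of Theorem 1

We shrink the slit of $F$ by placing beads just ahead of it, each bead resting on the previous one. Throughout this subsection, $\kappa=1/20$ and all constants are absolute.

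**Lemma 2.** *Let $F\in\mathcal S[a,b]$, $\rho>0$ and $\lambda=a-\rho$. There are a bead $B$ with base $F(\lambda)$, an increasing map $\Psi$ on $\mathbb R\setminus\{\lambda\}$ and a map $F^+\in\mathcal S[\Psi(a),\Psi(b)]$ such that:*

*(i) $B\circ F=F^+\circ\Psi$ on $\mathbb R\setminus(\{\lambda\}\cup[a,b])$.*

*(ii) $\Psi$ moves every $x$ away from $\lambda$, by at most $9\kappa^2\rho^2/|x-\lambda|$ if $|x-\lambda|\ge\rho$. Also $\Psi(a)\ge a+\kappa^2\rho/3$.*

*(iii) If $|\lambda'-\lambda|<\kappa\rho$, then $\Psi(\lambda-)<\lambda'<\Psi(\lambda+)$, and $B$ is a necklace from $F(\lambda)$ to $F^+(\lambda')$.*

*Proof.* Let $p=F(\lambda)$. Let $B=B_{p,r}$ be the bead whose disc $D$ has radius $\kappa\rho F'(\lambda)$. We apply (F1) to

$$\varphi(\zeta)=\frac{F(\lambda+\rho\zeta)-p}{\rho F'(\lambda)}.$$

In these coordinates, $D$ is the disc $|w-i\kappa|\le\kappa$, which lies in the image of $\varphi$. Since $3\kappa/(1+3\kappa)^2>2\kappa$, its preimage lies in $|\zeta|<3\kappa$. For $0\le s\le\kappa$ we have $|\varphi(is)-i\kappa|\le\kappa-s+3s^2\le\kappa$.

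Hence $K=F^{-1}(D)$ is a closed Jordan domain that meets $\mathbb R$ only at $\lambda$. It contains the vertical segment of height $\kappa\rho$ at $\lambda$, and it is contained in the half-disc of radius $3\kappa\rho$ at $\lambda$. Put $\Psi=\Psi_{K\cap\mathbb H}$. Fact (F2) gives (ii), as well as $\Psi(\lambda+)\ge\lambda+\kappa\rho$ and $\Psi(\lambda-)\le\lambda-\kappa\rho$.

The map $F^+=B\circ F\circ\Psi^{-1}$ is univalent from $\mathbb H$ into $\mathbb H$ and equals $z+O(1/z)$. When $z$ tends to a real point outside $[\Psi(a),\Psi(b)]$, the point $F(\Psi^{-1}(z))$ stays bounded and approaches $\partial D\cup\mathbb R$. Thus $\operatorname{Im}F^+(z)\to0$, and $F^+$ extends by reflection to $\mathbb C\setminus[\Psi(a),\Psi(b)]$. The extension is injective. Indeed, it preserves each half-plane, and if two real points had the same image, the open mapping theorem would give two points of $\mathbb H$ with the same image. This proves (i).

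Finally, $F^+$ is increasing to the left of $\Psi(a)$, and $F^+(\Psi(\lambda\pm))=p\pm r$ by (i). So $F^+(\lambda')\in(p-r,p+r)$, which proves (iii). □

For $F\in\mathcal S[0,1]$, define $G^-(v)=F^{-1}(v)$ if $v<F(0-)$, and $G^-(v)=0$ otherwise. Similarly, define $G^+(v)=F^{-1}(v)$ if $v>F(1+)$, and $G^+(v)=1$ otherwise. By (3), both functions are nondecreasing and 1-Lipschitz on $\mathbb R$.

**Lemma 3.** *Let $F\in\mathcal S[0,1]$ and let $n$ exceed an absolute constant. There is a necklace $S$ of length at most $Cn$, from $p=F(-n^{-3/2})$ to a point $p'$ with $|p'-1|\le C/n$, such that*

$$|S(v)-G^-(v)|\le C/n\quad(v<p),\qquad |S(v)-G^+(v)|\le C/n\quad(v>p).$$

*Proof.* Start from $F_0=F$ and $[a_0,b_0]=[0,1]$. Given $F_k\in\mathcal S[a_k,b_k]$, put

$$w_k=b_k-a_k,\qquad \nu_k=\min(a_k+1/n,\ w_k),\qquad \rho_k=\sqrt{\nu_k}/n,\qquad \lambda_k=a_k-\rho_k.$$

In particular, $\lambda_0=-n^{-3/2}$. Stop if $w_k\le1/n$. Otherwise, apply Lemma 2 with $\rho=\rho_k$ to obtain $B_k$, $\Psi_k$ and $F_{k+1}$. At each such step, $\nu_k\ge1/n$ and therefore $\rho_k\le\nu_k/\sqrt n$.

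*(a) The beads form a necklace.* By Lemma 2(ii),

$$\kappa^2\rho_k/3\le a_{k+1}-a_k\le9\kappa^2\rho_k,\qquad 0\le b_{k+1}-b_k\le9\kappa^2\rho_k/\sqrt n. \tag{5}$$

Thus $|\nu_{k+1}-\nu_k|\le9\kappa^2\rho_k$, and

$$|\rho_{k+1}-\rho_k|\le\frac{|\nu_{k+1}-\nu_k|}{n\sqrt{\nu_k}}\le9\kappa^2\rho_k.$$

It follows that $|\lambda_{k+1}-\lambda_k|\le18\kappa^2\rho_k<\kappa\rho_k$. By Lemma 2(iii), $B_k$ is a necklace from $F_k(\lambda_k)$ to $F_{k+1}(\lambda_{k+1})$.

*(b) There are at most $Cn$ steps.* For large $n$, (5) shows that $a_k$ increases and $w_k$ decreases by at least $\kappa^2\rho_k/4$. If $\nu_k=w_k$, then $\sqrt{w_k}$ decreases by at least $c/n$. Otherwise $\sqrt{a_k+1/n}$ is at most 1 and increases by at least $c/n$. So the procedure stops at some index $k_*\le Cn$. Set $S=B_{k_*-1}\circ\dots\circ B_0$.

*(c) Points move by at most $C/n$.* For real $z$, let $z_0=z$ and $z_{k+1}=\Psi_k(z_k)$. If $z\le-1/n$, then by induction $z_k\le-1/n$ and $\lambda_k-z_k\ge\nu_k-\rho_k\ge\nu_k/2$. If $z\ge1$, then $z_k\ge b_k$ and $z_k-\lambda_k\ge\nu_k$. In both cases,

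$$|z_{k+1}-z_k|\le18\kappa^2\rho_k^2/\nu_k=18\kappa^2/n^2,$$

so that $|z_{k_*}-z|\le C/n$. A point $z\in(-1/n,\lambda_0)$ stays to the left of $\lambda_k$ by Lemma 2(iii). It moves left and remains to the right of the orbit of $-1/n$, so it obeys the same bound.

*(d) Conclusion.* By (3), $F_{k_*}$ moves real points outside its slit by at most $1/n$. By Lemma 2(i), for $z<\lambda_0$ and for $z>1$,

$$S(F(z))=F_{k_*}(z_{k_*})=z+O(1/n).$$

Taking $z=1$ in (c) gives $b_{k_*}=1+O(1/n)$, hence $p'=F_{k_*}(\lambda_{k_*})=1+O(1/n)$. For the remaining points $p<v\le F(1+)$, monotonicity gives $p'<S(v)\le1+C/n$. □

Apply Lemma 3 to the identity map, shift the result so that it ends exactly at 1, and conjugate by an affine map. For any $q\ne q'$ with $|q-q'|\le2$, this gives a necklace $U_{q,q'}$ from $q$ to $q'$, of length at most $Cn$, such that

$$U_{q,q'}(v)=\begin{cases}q'+O(1/n)&\text{if } v \text{ lies between } q \text{ and } q',\\ v+O(1/n)&\text{otherwise.}\end{cases} \tag{6}$$

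*Proof of Theorem 1.* After affine changes of the input and the output, we may assume that $J=(-2,2)$, $g(0)=0$ and $g'(0)=1$. For a unique real $q$, the map

$$F(z)=q-\frac1{g^{-1}\big(-1/(z-\tfrac12)\big)}$$

belongs to $\mathcal S[0,1]$. Since $F<q$ on $(-\infty,0)$ and $F>q$ on $(1,\infty)$, (3) gives $q\in[0,1]$. With $v=q-1/x$, we have

$$\frac12-\frac1{g(x)}=\begin{cases}G^-(v)&\text{if } x>0,\text{ that is, } v<q,\\ G^+(v)&\text{if } x<0,\text{ that is, } v>q.\end{cases} \tag{7}$$

This also holds at the points where $g$ has been extended by constants.

Take $S$, $p$ and $p'$ from Lemma 3, and note that $-n^{-3/2}\le p<q$. Consider

$$S^*=U_{p',1/2}\circ S\circ U_{q,p}.$$

It is a necklace from $q$ to $1/2$ of length at most $Cn$. Hence $S^*(v)=\frac12-1/N(x)$ for an increasing chain $N$ with at most $Cn$ layers.

If $v<q$, then $U_{q,p}(v)$ is smaller than $p$ and equals $\min(v,p)+O(1/n)$. Since $G^-(\min(v,p))=G^-(v)+O(1/n)$, the map $S$ sends this point to $G^-(v)+O(1/n)$, which is below $1/2$ for large $n$. If $v>q$, then $U_{q,p}(v)$ is larger than $p$ and equals $v+O(1/n)$. The map $S$ sends it to a point above $p'$ that equals $G^+(v)+O(1/n)$. In both cases, (6) shows that the last factor moves the point by $O(1/n)$.

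By (7), $|1/N(x)-1/g(x)|\le C/n$ for all $x\ne0$. As $|g|\le2$, this gives $|N-g|\le C/n$ for large $n$. Taking $n$ proportional to $\ell$ proves the theorem for large $\ell$. For bounded $\ell$, any increasing one-layer chain with range $J$ suffices. □

### A.3 Proof of Theorem 2

Constants may now depend on $Y$ and the inputs.

**Proof of the lower bound.** Let $u=g(x)\in Y$ with $g\in\mathcal N_\ell$, and let $J=g(\mathbb R)$. We show that $V$ contains the ball of radius $c/\ell$ about $u$. Since the classes $\mathcal N_\ell$ increase with $\ell$, we may assume that $\ell$ is large.

*(a) The range of $g$ is bounded on one side.* Let $M$ exceed the absolute values of all coordinates of vectors in $Y$. If $J\supset(-M,M)$, then $g^{-1}$ is univalent on the disc of radius $M$ about 0. By (F1), the ratios of the slopes $(x_{i+1}-x_i)/(u_{i+1}-u_i)$ are then $1+O(1/M)$. This is impossible for a large fixed $M$, because $Y$ is compact and contains no affine vector. Reflecting the inputs and the values if necessary, we may assume that $\sup J\le M$.

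*(b) A family of perturbations.* Divide $[M+1,M+2]$ into $4\ell$ equal cells. Keep $2\ell$ cells whose interiors miss the set $E$ of Lemma 1, and call their centres $s_j$. Let $h=1/(16\ell)$ and

$$W=\mathbb H\cup\bigcup_j\{|z-s_j|<h\}.$$

The discs are at distance at least $2h$ from one another. By Lemma 1, $g^{-1}$ continues to a univalent map $F:W\to\mathbb H$.

Define $\psi(\zeta)=\int_{-1}^1(1-s^2)^2(\zeta-s)^{-1}ds$ for $\zeta\in\mathbb H$ and for $|\zeta|>1$. Continue it from above into the lower half of the unit disc, where it equals the integral minus $2\pi i(1-\zeta^2)^2$. The density $(1-s^2)^2$, extended by zero, has a Lipschitz derivative. Integration by parts therefore gives $|\psi'(\zeta)|\le C/(1+|\zeta|^2)$. For real numbers $|t_j|\le\varepsilon$, put

$$P_t(z)=z+h\sum_jt_j\,\psi\Big(\frac{z-s_j}h\Big).$$

This function is holomorphic on $W$ and satisfies $|P_t'-1|\le C\varepsilon$ there. Any two points $z,z'$ of $W$ can be joined in $W$ by a path of length at most $C|z-z'|$. Hence, for a small absolute constant $\varepsilon$,

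$$|P_t(z)-P_t(z')-(z-z')|\le\tfrac12|z-z'|\qquad\text{on }\overline W. \tag{8}$$

*(c) Each $P_t\circ g$ is conformal.* The map $P_t$ is real at the real points of $\partial W$. Any other point $z\in\partial W$ lies on a lower semicircle, whose nearer endpoint $e$ satisfies $|z-e|\le\sqrt2\,|\operatorname{Im}z|$. By (8), $\operatorname{Im}P_t(z)<0$.

Since $P_t$ is bi-Lipschitz on $\overline W$, the open set $P_t(W)$ has boundary $P_t(\partial W)$, which misses $\mathbb H$. As $P_t(W)$ meets $\mathbb H$, it contains $\mathbb H$. Therefore $F\circ P_t^{-1}$ is univalent from $\mathbb H$ into $\mathbb H$.

Near $\overline J$, the map $P_t$ is real analytic with positive derivative. So $F\circ P_t^{-1}$ has boundary values $(P_t\circ g)^{-1}$ on $P_t(J)$, and reflection extends it univalently to $\mathbb C_{P_t(J)}$. Thus $P_t\circ g$ is conformal. By Theorem 1, $(P_t(u_i))_{i\le m}\in V$.

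*(d) The perturbations fill a ball.* The set

$$Z=\big\{(P_t(u_i)-u_i)_{i\le m}:\ |t_j|\le\varepsilon\text{ for all }j\big\}$$

is compact and convex. For $\xi\in\mathbb R^m$ with $\sum_i|\xi_i|=1$, let $R(s)=\sum_i\xi_i/(u_i-s)$. Then

$$\max_{z\in Z}\ \xi'z=\varepsilon h^2\sum_j\Big|\int_{-1}^1(1-s^2)^2R(s_j+hs)\,ds\Big|. \tag{9}$$

As $u$ and $\xi$ vary, the functions $R$ form a compact family of nonzero analytic functions on $[M+1,M+2]$ with a common Lipschitz constant. Hence there is $c_1>0$ such that the set $\{|R|<c_1\}$ always has measure less than $1/4$. The retained cells have total length $1/2$, so at least $\ell$ of them contain a point where $|R|\ge c_1$. For large $\ell$, we have $|R|\ge c_1/2$ throughout those cells.

The right side of (9) is therefore at least $ch^2\ell\ge c/\ell$, for every $\xi$. By the separation theorem, $Z$ contains the ball of radius $c/\ell$ about 0. Thus $\Delta(u)\ge c/\ell$.

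**Proof of the upper bound.** We first build a block of $O(n)$ layers that is close to the identity and corrects small errors exactly.

Adding a constant to all values, we may assume that the coordinates of vectors in $Y$ lie in $[1,M]$. Let $u\in Y$ with $\Delta(u)>0$, and put $v_i=-1/u_i\in[-1,-1/M]$. Set $\lambda_k=\min(k/n,\ 2m-k/n)$ for $0\le k\le2mn$. For $t\in[0,1]^m$, let

$$r_k^2=\begin{cases}4/n^2+3t_j/n&\text{if } k=jn \text{ with } 1\le j\le m,\\ 4/n^2&\text{otherwise.}\end{cases}$$

Since $|\lambda_{k+1}-\lambda_k|<r_k$, the beads $B_{\lambda_k,r_k}$ for $0\le k<2mn$ compose to a necklace $S_t$ from 0 to 0 of length $2mn$.

All bases are nonnegative, $\sum_kr_k^2=O(1/n)$ and $\sum_kr_k^4=O(1/n^2)$. Hence (4) gives, coordinate by coordinate and for $w=v+O(1/n)$,

$$S_t(w)=w+\frac{e+Qt}{n}+O(n^{-2}),\qquad e_i=\frac4{3n}\sum_{k<2mn}\frac1{v_i-\lambda_k},\qquad Q_{ij}=\frac1{v_i-j}.$$

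The vector $e$ is bounded. The matrix $Q$ is a Cauchy matrix, so it is invertible, and its inverse is bounded on $Y$.

Let $t^\circ=(\frac12,\dots,\frac12)$ and $v^\circ=v-(e+Qt^\circ)/n$. Suppose that $\|w-v^\circ\|\le c/n$, with $c$ small and $n$ large. Then the continuous map

$$t\mapsto t-nQ^{-1}\big(S_t(w)-v\big)=t^\circ-nQ^{-1}(w-v^\circ)+O(1/n)$$

sends $[0,1]^m$ into itself. By Brouwer's theorem, $S_t(w)=v$ for some $t$.

Now return to the original coordinates, with $u_i^\circ=-1/v_i^\circ$. We have shown that $\|u^\circ-u\|\le C_2/n$, and that every vector within $c_2/n$ of $u^\circ$ is mapped exactly to $u$ by some chain with $2mn$ layers.

Choose the least admissible $n$ with $C_2/n<\Delta(u)$. Vectors in $V$ are nondecreasing, so $\Delta$ is bounded on $Y$, and hence $n\le C/\Delta(u)$. By this choice $u^\circ\in V$, so some increasing chain has values within $c_2/(2n)$ of $u^\circ$. Theorem 1, applied on $(x_1,x_m)$, replaces it by a chain with at most $Cn$ layers whose values are within $c_2/n$ of $u^\circ$. Following this chain by the correcting block gives $\ell(u)\le Cn\le C/\Delta(u)$. □

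### A.4 Proof of Theorem 3

Primes refer to $\theta'$, whose variance recursion is run on the observed data. Expectations are taken under $\theta$. By Assumption 1,

$$K_T(\theta,\theta')=\frac12\sum_{t=1}^T\mathbb E\,k_t,\qquad k_t=R_t-1-\ln R_t,\qquad R_t=\sigma_t^2/\sigma_t'^2.$$

On $\mathcal M_\infty$ we have $0<a_-\le a\le a_+$ and $\beta\le(1-\alpha)\bar\beta$, where $\bar\beta=f(\Gamma)<1$. Since $(1-\alpha)\bar\beta+\alpha$ is bounded away from 1, (1) shows that $\mathbb Ey_t^2=\mathbb E\sigma_t^2$ and $\mathbb E\sigma_t'^2$ are bounded. In particular, $\mathbb Ek_t\le C$.

**Proof of (i).** By the last remark, we may assume that $\ell$ is large. Replace each chain of $\theta$ by its approximation from Theorem 1. All the new chains can be given exactly $\ell$ layers at an arbitrarily small cost, because $4(f(\epsilon s)-\frac12)/\epsilon\to s$ uniformly on bounded sets as $\epsilon\to0$.

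The oscillations of the summands of $o_k$ add up to at most $2\Gamma$. Hence each output changes by at most $C\Gamma/\ell$, uniformly in $\boldsymbol x$. Dividing the new outputs by $1+C/\ell$ and keeping $\alpha$ gives a model $\theta'\in\mathcal M_\ell$ with

$$|\ln(a'/a)|\le\delta,\qquad|\ln(\beta'/\beta)|\le\delta,\qquad\delta=C/\ell.$$

Unrolling (1) gives $\sigma_t^2=\sum_{j=0}^tZ_j$, where

$$Z_j=\big(a(\boldsymbol x_{t-j})+\alpha y_{t-j-1}^2\big)\prod_{i=0}^{j-1}\beta(\boldsymbol x_{t-i})\quad(j<t),\qquad Z_t=\prod_{i=0}^{t-1}\beta(\boldsymbol x_{t-i}).$$

We have $|\ln(Z_j'/Z_j)|\le(j+1)\delta$. Also $Z_j/\sigma_t^2\le\min(1,Z_j/a_-)\le(Z_j/a_-)^{1/2}$, whose $L^2$ norm is at most $C\bar\beta^{j/2}$. For small $\delta$, it follows that

$$\|R_t^{-1}-1\|_2\le C\sum_{j\ge0}\bar\beta^{j/2}\big(e^{(j+1)\delta}-1\big)\le C\delta.$$

The same argument applied to $Z_j'/\sigma_t'^2$ gives $\|R_t-1\|_2\le C\delta$. Finally,

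$$k_t\le R_t+R_t^{-1}-2=|R_t-1|\,|R_t^{-1}-1|,$$

so $\mathbb Ek_t\le C\delta^2$ by the Cauchy–Schwarz inequality.

**Proof of (ii).** After an affine change of the input, its density is bounded below on $[0,4]$. Let $g_0$ be a non-affine increasing Möbius function that maps $[0,4]$ onto $[-\Gamma/2,\Gamma/2]$. For the inputs $0,1,2,3$, the vectors $(g_0(s+i))_{i=0}^3$ with $s\in[0,1]$ form a compact subset of $\mathcal U\cap\partial V$. By Corollary 1, every $N\in\mathcal N_\ell$ satisfies

$$\int_0^4(N-g_0)^2\ \ge\ \int_0^1\max_{0\le i\le3}\,(N-g_0)^2(s+i)\,ds\ \ge\ c/\ell^2.$$

Let $\theta$ have $\alpha=1/2$, $o_1=0$ and $o_2=g$, where $g\in\mathcal N_{A\ell}$ is the approximation of $g_0|_{(0,4)}$ given by Theorem 1. For a large fixed $A$ we have $|g|\le\Gamma$ on $\mathbb R$, so $\theta\in\mathcal M_{A\ell}$. Moreover, every $\theta'\in\mathcal M_\ell$ satisfies

$$\mathbb E\big(o_2'(x_t)-o_2(x_t)\big)^2\ge c/\ell^2. \tag{10}$$

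It remains to transfer (10) to the likelihood. Let $D_t=\sigma_t'^2-\sigma_t^2$. By (1),

$$\Xi_t:=D_t-\beta'(x_t)D_{t-1}=(a'-a)(x_t)+\big[(\beta'-\beta)(x_t)+(\alpha'-\alpha)\eta_{t-1}^2\big]\sigma_{t-1}^2.$$

Choose a constant $C_3$ with $\mathbb P(\sigma_t^2\le C_3)\ge1/2$ for all $t$. For $t\ge3$, consider the event

$$G_t=\{\sigma_{t-2}^2\le C_3,\ |\eta_{t-2}|\le1,\ |\eta_{t-1}|\le1\}.$$

On $G_t$, the variances $\sigma_{t-1}^2$ and $\sigma_t^2$ lie in a fixed compact subset of $(0,\infty)$, and $\Xi_t$ is bounded. Hence $k_s\ge c\min(1,D_s^2)$ for $s=t-1,t$, and therefore $k_t+k_{t-1}\ge c\,\Xi_t^2$ on $G_t$.

Condition on $x_t$, $x_{t-1}$ and a value $\sigma_{t-2}^2\le C_3$. By Assumption 2, $\eta_{t-2}$ and $\eta_{t-1}$ remain independent standard normal variables. We have $\sigma_{t-1}^2=p_1+p_2\eta_{t-2}^2$, with $p_1$ and $p_2$ in a fixed compact subset of $(0,\infty)$. The three functions

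$$1,\qquad p_1+p_2\eta_{t-2}^2,\qquad \eta_{t-1}^2(p_1+p_2\eta_{t-2}^2)$$

are linearly independent on $[-1,1]^2$. By compactness, their Gram matrix on this square is uniformly positive definite. Since $x_t$ is independent of $\sigma_{t-2}^2$, we obtain

$$\mathbb E(k_t+k_{t-1})\ \ge\ c\,\mathbb E\big[(\beta'-\beta)^2(x_t)+(\alpha'-\alpha)^2\big]\ \ge\ c\,\mathbb E\big(o_2'(x_t)-o_2(x_t)\big)^2.$$

The last step holds because $o_2=f^{-1}(\beta/(1-\alpha))$ is a Lipschitz function of $(\alpha,\beta)$ on the admissible set. Using (10) and summing over $3\le t\le T$ gives $K_T(\theta,\theta')\ge cT/\ell^2$. □
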